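# The size of the nucleotide alphabet and the order of the coding transition in a noisy information channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Tlusty's model, a genetic code appears when the random assignment of amino-acids to codons becomes unstable, and the transition is taken to be continuous. We ask how many letters the alphabet may have if this is to be true. We study the global minima of the free energy, for squared Euclidean chemical distances and independently misread letters. When reading is very noisy and all letters are equally confusable, the limit is four. Let $\ell$ be the codon length and $\lambda$ the reading accuracy. With at most four letters, and amino-acids distributed symmetrically in chemical space, the transition is continuous for all symmetric confusion matrices, provided that $\ell\lambda^2$ is small. With five or more equally confusable letters and $\lambda\le 1/54$ it is discontinuous, with or without the symmetry. For Gaussian chemistry and equally confusable letters, we find the exact boundary between the two behaviors for one-letter codons. We also show that, as $\lambda\to0$, the longest codon that allows a continuous transition is unlimited for two letters and of order $\lambda^{-2}$ for three or four.

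## 1. Introduction

Tlusty (2007, 2010) described the origin of the genetic code as a contest between selection, which favors a small error-load, and drift, which favors a random code. In this picture the code grows continuously out of the non-coding state, so it is shaped by the smoothest modes of the codon graph. The evidence for continuity is a quadratic expansion of the free energy, adapted from deterministic annealing (Rose et al., 1990; Graepel et al., 1997). Such an expansion locates the loss of stability. It cannot exclude that a distant code takes over earlier, by a jump.

First-order transitions do occur in related annealing problems (Parker et al., 2022), and the onset of coding has been studied in rate-distortion models without misreading (Das et al., 2018). We know of no work that asks how the order of the transition depends on the codon space itself. The mean-field Potts model, which jumps as soon as it has three states (Wu, 1982), suggests that only a binary alphabet is safe. We find that, for symmetric chemistry and weak unbiased reading, the border lies between four letters and five.

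We first write down the full free energy. We then establish the four-letter limit, follow it to higher reading accuracy, and show how long codons destroy continuity. We end with the limitations of the results. All proofs are in the appendices.

## 2. A code trades entropy for chemical information

The required amino-acid is a random point $X\in\mathbb R^d$, whose distribution $P$ we call the *chemistry*. We assume that $\mathbb E e^{a|X|^2}<\infty$ for some $a>0$, which covers any finite set of amino-acids as well as Gaussian distributions. Coordinates are chosen so that $X$ has mean zero and a nonsingular covariance with largest eigenvalue 1. We write $\xi$ for a principal coordinate of variance 1. The chemistry is *symmetric* if $X$ and $-X$ have the same distribution. The chemical distance is $\frac14|x-x'|^2$.

A codon $I=(I_1,\dots,I_\ell)$ has $q_k$ possible letters at position $k$, so there are $N_C=\prod q_k$ codons. It is read as $J=(J_1,\dots,J_\ell)$. The letters are read independently, each through a symmetric stochastic matrix, and $R$ is the product matrix. The *accuracy* $\lambda>0$ is the largest modulus of an eigenvalue of $R$ on functions of mean zero.

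An *unbiased reader* has $q$ letters at every position. It keeps each letter with probability $\lambda<1$ and otherwise redraws it uniformly. This is diffusion, run for a finite time, on the codon graph $K_q\times\dots\times K_q$.

An encoder assigns codon $i$ to $x$ with probability $(1+\delta(x,i))/N_C$. Brackets $\langle\cdot\rangle$ denote the uniform average over codons or letters, and $\|f\|^2=\langle|f|^2\rangle$. The entropy that the encoder gives up and the chemical variance that it recovers are

$$(1)\qquad D=\mathbb E\,\mathcal D(\delta(X,\cdot)),\qquad G=\mathbb E\,\big|\mathbb E[X\mid J]\big|^2,$$

where $\mathcal D(\delta)=\langle(1+\delta)\ln(1+\delta)\rangle$. With Tlusty's Bayesian decoder the error-load is $\frac12(\mathbb E|X|^2-G)$. The mean-field free energy at evolutionary temperature $T$, measured from the non-coding state $\delta=0$, is therefore

$$(2)\qquad F=TD-\tfrac12G .$$

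Two temperatures must be distinguished (Appendix A):

$$(3)\qquad T_c=\limsup_{D\to0}\frac{G}{2D}=\lambda^2,\qquad T_*=\sup_{D>0}\frac{G}{2D}.$$

The non-coding state loses stability at $T_c$, but it stops being the global minimum at $T_*\ge T_c$.

The transition is *continuous* if $T_*=T_c$ and the supremum of $D$ over encoders with $F\le0$ tends to zero as $T\uparrow T_c$. It is *discontinuous* if $T_*>T_c$. In that case, by Eq. 3, the coding states with $F\le0$ near $T_*$ have $D$ and $G$ bounded away from zero.

## 3. Under weak unbiased reading the limit is four letters

One of Tlusty's routes to a code is isothermal: the temperature stays fixed while the reader improves from $\lambda=0$. Stability is lost at $\lambda=\sqrt T$, so a cold population meets the transition while its reader is still weak.

**Theorem 1.**

*(a) For every symmetric chemistry there is $c>0$ with the following property. If every position has at most four letters and $\ell\lambda^2\le c$, then every encoder satisfies*

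$$(4)\qquad G+cG^2\le2\lambda^2D,$$

*and the transition is continuous. The reader need not be unbiased.*

*(b) For an unbiased reader with $q\ge5$ and $\lambda\le1/54$, the transition is discontinuous for every chemistry and every codon length.*

*(c) For an unbiased reader with $q\ge3$ and a chemistry with $\mathbb E\xi^3\ne0$, the transition is discontinuous at every accuracy and length.*

Continuity follows from Eq. 4 because $F\le0$ forces $2TD\le G$, and hence $cG^2\le(T_c/T-1)G$. Part (a) includes both the 64-codon space and the 48-codon wobble space.

To see where the number four comes from, let the encoder favor or avoid one letter, with a strength close to $t\xi$. Put

$$(5)\qquad s^2=\frac{(q-2)^2}{q-1}.$$

For an unbiased reader, Appendix A gives

$$(6)\qquad \frac{G}{2\lambda^2}-D\ \ge\ \frac{s\,\mathbb E\xi^3}{6}\,t^3+\frac{(s^2-2)\,\mathbb E\xi^4-3s^2\lambda(2-\lambda)}{24}\,t^4+O(|t|^5).$$

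The cubic term is the Potts mechanism, and symmetric chemistry removes it. For a weak reader the quartic term has the sign of $s^2-2$, which is negative exactly when $q\le4$.

Four states are also borderline in the Potts glass (Gross et al., 1985) and in reconstruction on trees (Sly, 2011; Mossel et al., 2023). The sign change in Eq. 6, that of the fourth cumulant of a two-valued variable, also appears in the detection of unbalanced communities (Caltagirone et al., 2018).

The substance of the theorem is part (a), which must exclude every encoder, including those that correlate the positions, with a constant independent of the codon length. The proof reads the codon letter by letter. Each letter distorts the conditional distribution of $X$, and later letters can exploit the lost symmetry. We show that producing this distortion costs more entropy than the later letters can recover.

## 4. The boundary at higher accuracy

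For Gaussian chemistry we can go beyond weak reading.

**Theorem 2.** *Consider a Gaussian chemistry of any dimension and an unbiased reader. Put $\beta=(1-\lambda)^2s^2$.*

*(a) If $\beta>2$, the transition is discontinuous at every codon length.*

*(b) For one-letter codons, the transition is continuous if and only if $\beta\le2$.*

*(c) If $\beta<2$, then at every length the transition is continuous among the encoders whose overall codon usage lies in a sufficiently small neighborhood of the uniform one.*

*(d) For each $q$ and $\ell$, the transition is continuous when $\lambda$ is sufficiently close to 1.*

Thus $\beta=2$ is the exact tricritical line for one-letter codons, and alphabets of at most four letters never reach it (Table 1). The proof (Appendix D) shows that a jump requires biased codon usage. Such a bias costs entropy, but it can raise the singular values of the channel.

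## 5. Long codons can jump by encoding rare amino-acids

Suppose that the same letter matrix $R_1$ acts at each position, and let

$$(7)\qquad \eta=\sup_{\delta\neq0}\frac{\mathcal D(R_1\delta)}{\mathcal D(\delta)}\ \ge\ \lambda^2 ,$$

where $(1+\delta)/q$ ranges over the distributions of one letter. This is the strong data-processing constant of Ahlswede and Gács (1976). Gu and Polyanskiy (2020) determined it for unbiased readers.

**Theorem 3.** *Consider a Gaussian chemistry and the same letter matrix at each position.*

*(a) We have $T_*\le\eta$, and $T_*\to\eta$ as $\ell\to\infty$. The transition is continuous at all lengths if and only if $\eta=\lambda^2$.*

*(b) The equality $\eta=\lambda^2$ holds for two letters. It also holds for the four-letter reader of Kimura (1980) when the rate of a transition is at least $3/2$ times that of each transversion.*

*(c) For an unbiased reader with $q\ge3$ we have $\eta>\lambda^2$. There is $C_q$ such that the transition is discontinuous whenever $\lambda\le1/2$ and $\ell\lambda^2\ge C_q$.*

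The encoders that approach $\eta$ leave almost all amino-acids uncoded and spend a long, redundant signal on the chemically extreme ones. The idea of rare, strong signals comes from the theory of capacity per unit cost (Verdú, 1990).

Part (c) shows that the condition on $\ell\lambda^2$ in Theorem 1(a) is sharp up to a constant. It also shows that the data-processing bound $T_*\le\eta$ cannot yield that theorem for three or four letters.

| Letters $q$ | $s^2$ | One-letter codons are continuous for | Longest continuous codon as $\lambda\to0$ |
|---|---|---|---|
| 2 | 0 | all $\lambda$ | unlimited |
| 3 | 1/2 | all $\lambda$ | order $\lambda^{-2}$ |
| 4 | 4/3 | all $\lambda$ | order $\lambda^{-2}$ |
| 5 | 9/4 | $\lambda\ge0.057\ldots$ | none |
| 6 | 16/5 | $\lambda\ge0.209\ldots$ | none |
| 8 | 36/7 | $\lambda\ge0.376\ldots$ | none |

Table 1. **The order of the coding transition** for Gaussian chemistry and an unbiased reader.

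## 6. Limitations and open questions

1. Symmetric chemistry is an idealization. By Theorem 1(c) it cannot simply be dropped.

2. The jump at five letters concerns unbiased readers. Biased errors can change the order of the transition, as Theorem 3 illustrates.

3. We have not evaluated the constants $c$ and $C_q$.

4. For unbiased four-letter triplets and Gaussian chemistry, we prove continuity at low and at high accuracy. In between we prove only the local statement of Theorem 2(c). We conjecture that the transition is continuous there too.

5. The results concern the equilibria of Eq. 2. They do not show that the natural alphabet was selected for this property.

## Appendix A

*The neighborhood of the non-coding state* – Put $\pi=\mathbb E\delta$ and $v=\mathbb E[X\delta]$, both functions of the codon. Then

$$G=\langle|Rv|^2/(1+R\pi)\rangle .$$

Since $\delta$ is bounded, $\mathcal D(\delta)$ is comparable to $\|\delta\|^2$. Also $2\mathcal D(\delta)/\|\delta\|^2\to1$ as $\delta\to0$.

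Let $D\to0$. Then $\pi\to0$, so $G\le(1+o(1))\lambda^2\|v\|^2$. Split $v$ according to whether $\|\delta\|\le D^{1/4}$. By Bessel's inequality the first part has squared norm at most $(2+o(1))D$. The second comes from an event of probability $O(\sqrt D)$, so by Cauchy–Schwarz its squared norm is $o(D)$. Hence $T_c\le\lambda^2$.

For the reverse inequality take $\delta=t\tilde\xi f$, where $f$ is a mean-zero eigenvector of $R$ with eigenvalue $\pm\lambda$ and $\tilde\xi$ is a truncation of $\xi$. Let $t\to0$ and then remove the truncation. This proves Eq. 3.

Now take an unbiased reader. Let $u=\sqrt{q-1}$ on one letter and $u=-1/\sqrt{q-1}$ on the others, so that $\langle u\rangle=0$ and $u^2=1+su$. Estimating $\xi$ by $\lambda t\,u(J_1)$ gives

$$G\ge2\lambda t\,\mathbb E[\xi u(J_1)]-\lambda^2t^2\,\mathbb E u(J_1)^2=2\lambda^2\big(\mathbb E[y\,u(I_1)]-\tfrac12t^2\big),$$

where $y=t\xi-\frac12\lambda st^2$. For the encoder proportional to $e^{yu(i_1)}$ we have $D=\mathbb E[yu(I_1)]-\mathbb E\ln\langle e^{yu}\rangle$. Therefore

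$$\frac G{2\lambda^2}-D\ge\mathbb E\ln\langle e^{yu}\rangle-\frac{t^2}2 .$$

Uniformly in $y$,

$$\ln\langle e^{yu}\rangle=\frac{y^2}2+\frac{sy^3}6+\frac{(s^2-2)y^4}{24}+O(|y|^5),$$

and substitution gives Eq. 6.

Theorem 1(c) follows by choosing the sign of $t$. For Theorem 1(b) we may then assume $\mathbb E\xi^3=0$. The quartic coefficient is positive because $\mathbb E\xi^4\ge1$, $s^2-2\ge s^2/9$ and $3\lambda(2-\lambda)<1/9$. For Gaussian chemistry this coefficient is $(\beta-2)/8$, which proves Theorem 2(a).

## Appendix B

*An inequality for at most four letters* – In this appendix and the next, $c$ and $C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend at most on the chemistry. Put $\omega(t)=\min(t^4,t^2)$, applied to vectors and functions through their norms.

Let $z$ be a real function of one letter with $\langle z\rangle=0$, and put $\Lambda(z)=\ln\langle e^z\rangle$. For $q\le4$ we claim that

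$$\text{(B1)}\qquad \Lambda(z)+\Lambda(-z)\le\|z\|^2-c\,\omega(z).$$

For $q=4$, label the letters by two signs and write $z=a_1\tau_1+a_2\tau_2+a_3\tau_1\tau_2$. Then

$$\langle e^{\pm z}\rangle=\prod\cosh a_n\pm\prod\sinh a_n .$$

The left side of Eq. B1 is thus at most $2\sum\ln\cosh a_n$, and $\ln\cosh a\le a^2/2-c\,\omega(a)$. The case $q=2$ is $a_2=a_3=0$.

For $q=3$, let $Z$ be the difference of two independent values of $z$. Direct calculation gives

$$\mathbb EZ^2=2\|z\|^2,\qquad \mathbb EZ^4=9\|z\|^4,\qquad Z^2\le6\|z\|^2 .$$

Hence $\mathbb EZ^{2n}\le\frac34(2n-1)!!\,(2\|z\|^2)^n$ for $n\ge2$, and

$$e^{\Lambda(z)+\Lambda(-z)}=\mathbb E\cosh Z\le\tfrac34e^{\|z\|^2}+\tfrac14(1+\|z\|^2).$$

This proves Eq. B1 for bounded $z$. For large $z$ use $\Lambda(\pm z)\le2\|z\|$.

Next put $\delta_z=e^{z-\Lambda(z)}-1$, so that $\|\delta_z-z\|^2\le C\omega(z)$. For any letter distribution $(1+\delta)/q$, the quantity $\Lambda(z)-\langle z\delta\rangle+\mathcal D(\delta)$ is its relative entropy with respect to $(1+\delta_z)/q$. By Pinsker's inequality this is at least $\|\delta-\delta_z\|^2/8$. Together with Eq. B1, this gives

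$$\text{(B2)}\qquad \langle z\delta\rangle-\mathcal D(\delta)\le\tfrac12\|z\|^2+\Theta(z)-c\,\omega(z)-c\|\delta-z\|^2 .$$

Here $\Theta(z)=\frac12(\Lambda(z)-\Lambda(-z))$ is odd and is $O(\min(\|z\|^3,\|z\|^2))$.

## Appendix C

*Reading a codon letter by letter* – We prove Theorem 1(a). Rescaling $X$ to identity covariance preserves $D$ and cannot decrease $G$, so we assume this covariance. We write KL for relative entropy and use the entropy inequality

$$\mathbb E_\mu\phi\le \mathrm{KL}(\mu\|P)+\ln\mathbb E_Pe^\phi .$$

Since $\omega(t)\le t^2\le\sqrt{\omega(t)}+\omega(t)$, every random variable $Z$ satisfies

$$\text{(C1)}\qquad (\mathbb EZ^2)^2\le\big(1+\sqrt{\mathbb EZ^2}\big)^2\,\mathbb E\,\omega(Z).$$

**The distortion of a conditional distribution.** Let $P_m$ be proportional to $e^{m\cdot x}P$. By symmetry and the tail assumption, there is $B\ge1$ such that

$$\ln\mathbb E_Pe^{m\cdot X}\le\tfrac12|m|^2+(B-1)\omega(m)\quad\text{for all }m .$$

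For a distribution $\mu$ with mean $m$, define

$$\text{(C2)}\qquad A(\mu)=\mathrm{KL}(\mu\|P)-\tfrac12|m|^2+B\omega(m)\ \ge\ \mathrm{KL}(\mu\|P_m)+\omega(m).$$

Suppose that $\sigma=\sqrt{A(\mu)}\le1$, so that $|m|\le\sqrt\sigma$. If $|\phi(x)|\le a|x|^2$, then

$$\text{(C3)}\qquad |\mathbb E_\mu\phi-\mathbb E_P\phi|\le\begin{cases}Ca\sigma&\phi\text{ even},\\ Ca\sigma+C\sqrt\sigma\,(\mathbb E_P\phi^2)^{1/2}&\phi\text{ odd}.\end{cases}$$

Indeed, under $P_m$ the centered version of $\phi/a$ has cumulant generating function at most $Ct^2$ on a fixed interval $|t|\le t_0$. The entropy inequality relative to $P_m$, at $t=\pm t_0\sigma$, gives $|\mathbb E_\mu\phi-\mathbb E_{P_m}\phi|\le Ca\sigma$. Moreover, $dP_m/dP=1+m\cdot x+O(|m|^2)$ in $L^2(P)$, and the linear term contributes nothing when $\phi$ is even.

**One letter.** Let $X\sim\mu$ be encoded by one letter with distribution $(1+\delta(X))/q$, where $q\le4$. Let the reader act on mean-zero functions as $\lambda K$, where $K$ has operator norm at most 1. Put

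$$\pi=\mathbb E_\mu\delta,\qquad v=\mathbb E_\mu[(X-m)\delta],\qquad \nu=\|v\|.$$

Reading the letter $j$ shifts the mean of $X$ by $\Delta=\lambda Kv(j)/(1+\lambda K\pi(j))$. Let $g=\mathbb E|\Delta|^2$, and let $\iota$ be the mutual information between $X$ and the letter read.

**Lemma.** *There are $\theta_0,c_1,C_1>0$, depending only on $P$, such that for $\lambda\le\theta_0$ and $0\le\theta\le\theta_0$,*

$$\text{(C4)}\qquad g+\theta(2\iota-g)+c_1\lambda^2\omega(\nu)\le2\lambda^2\,\mathbb E_\mu\mathcal D(\delta)+C_1\lambda^2A(\mu).$$

*Proof.* Take $\theta_0\le1/8$. Since $\|\delta\|^2\le3$, we have $|\lambda K\delta|\le\frac12$ and $|\lambda K\pi|\le\frac12$ pointwise. Therefore

$$|\Delta|\le4\lambda\nu,\qquad \iota\le\mathbb E_\mu\mathcal D(\lambda K\delta)\le3\lambda^2 .$$

Also $\mathrm{KL}(\mu\|P)\le A(\mu)+\frac12$, so the entropy inequality gives

$$\nu^2\le3\,\mathbb E_\mu|X|^2\le C(1+A(\mu)).$$

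These bounds prove Eq. C4 when $A(\mu)\ge1$.

Suppose now that $\sigma^2=A(\mu)\le1$, so that $\nu\le C$. Put

$$z=X\cdot v,\qquad \rho^2=\mathbb E_\mu\|\delta-z\|^2,\qquad \mathcal E=\sigma\nu^2+\sqrt\sigma\,\nu^3+\sqrt\sigma\,\nu\rho .$$

Since $\pi=m\cdot v+\mathbb E_\mu(\delta-z)$, we have $\|\pi\|\le\sqrt\sigma\,\nu+\rho$. Hence

$$\mathbb E_\mu\langle z\delta\rangle=\nu^2+\langle(m\cdot v)\pi\rangle=\nu^2+O(\mathcal E).$$

We have $\|z\|\le\nu|X|$ and $\mathbb E_P\|z\|^2=\nu^2$. With Eq. C1 these give $c\nu^4\le\mathbb E_P\,\omega(z)\le C\nu^4$. Eq. C3 then yields

$$\mathbb E_\mu\|z\|^2=\nu^2+O(\mathcal E),\qquad \mathbb E_\mu\Theta(z)=O(\mathcal E),\qquad \mathbb E_\mu\omega(z)=\mathbb E_P\,\omega(z)+O(\mathcal E).$$

By Young's inequality, $\mathcal E\le\varepsilon(\nu^4+\rho^2)+C_\varepsilon\sigma^2$ for every $\varepsilon>0$. Put $Q=\nu^4+\rho^2+\sigma^2$. Averaging Eq. B2 over $\mu$, we obtain

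$$\text{(C5)}\qquad \nu^2+cQ\le2\,\mathbb E_\mu\mathcal D(\delta)+C\sigma^2 .$$

It remains to bound $g$ and $\iota$. First,

$$g=\lambda^2\Big\langle\frac{|Kv|^2}{1+\lambda K\pi}\Big\rangle\le\lambda^2\nu^2(1+C\lambda\|\pi\|)\le\lambda^2(\nu^2+C\lambda Q).$$

Second, Taylor's theorem gives

$$2\iota\le\lambda^2\,\mathbb E_\mu\big[\|\delta\|^2-\tfrac\lambda3\langle(K\delta)^3\rangle+C\|\delta\|^4\big].$$

Let $\hat z$ be the projection of $z$ onto the ball of radius $\sqrt3$. This ball contains $\delta$, so $\|\delta-\hat z\|\le\min(\|\delta-z\|,2\sqrt3)$. Also $\|\hat z\|^4\le3\omega(z)$. The three terms are bounded as follows.

- The quadratic term is $\mathbb E_\mu\|\delta\|^2=\rho^2+2\mathbb E_\mu\langle z\delta\rangle-\mathbb E_\mu\|z\|^2=\nu^2+O(Q)$.
- The quartic term is $O(Q)$, since $\|\delta\|^4\le C(\omega(z)+\|\delta-z\|^2)$.
- In the cubic term, replacing $\delta$ by $\hat z$ makes an error $O(\|\delta-z\|^2+\|\delta\|^4+\|\hat z\|^4)$, whose mean is $O(Q)$. The function $\langle(K\hat z)^3\rangle$ is odd in $z$ and obeys the same bound as $\Theta$, so its mean is $O(\mathcal E)=O(Q)$.

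Thus $2\iota\le\lambda^2(\nu^2+CQ)$, and

$$g+\theta(2\iota-g)\le\lambda^2(\nu^2+C\theta_0Q).$$

For small $\theta_0$, Eq. C5 gives Eq. C4. ∎

**The whole codon.** Let $\mu_k$ be the distribution of $X$ given $J_1,\dots,J_k$, and let $m_k$ be its mean. Let $(1+\delta_k)/q_k$ be the distribution of $I_k$ given $X$ and $J_1,\dots,J_{k-1}$. The Lemma applies to $\mu_{k-1}$ and $\delta_k$, conditionally on the letters already read. Call the resulting quantities $g_k,\iota_k,\nu_k,\Delta_k$.

Given $X$, the earlier $J$'s are a noisy copy of the earlier $I$'s, so they carry no more information about $I_k$. The chain rule for entropy therefore gives

$$\text{(C6)}\qquad \sum_k\mathbb E\,\mathcal D(\delta_k)\le D .$$

The means $m_k$ form a martingale starting at 0. Hence $\sum_k\mathbb Eg_k=G$, and by the chain rule for mutual information

$$\sum_{k\le n}\mathbb E(2\iota_k-g_k)=2\,\mathbb E\,\mathrm{KL}(\mu_n\|P)-\mathbb E|m_n|^2=2\,\mathbb EA(\mu_n)-2B\,\mathbb E\,\omega(m_n).$$

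Put $\Omega=\lambda^2\sum_k\mathbb E\,\omega(\nu_k)$ and assume $\ell\lambda^2\le1$. Write $m_n=m'+m''$, where $m'$ collects the increments with $\nu_k\le1$. Both parts are martingales, because $\nu_k$ is known before letter $k$ is read. We have $\mathbb E|m''|^2\le16\,\Omega$. Burkholder's inequality and Cauchy–Schwarz give

$$\mathbb E|m'|^4\le C\,\mathbb E\Big(\sum_{k:\,\nu_k\le1}|\Delta_k|^2\Big)^2\le C\ell\lambda^2\,\Omega .$$

Consequently $\mathbb E\,\omega(m_n)\le C_2\Omega$ for all $n$, with $C_2$ independent of $\ell$.

Choose $n\in\{0,\dots,\ell\}$ to maximize $\mathbb EA(\mu_n)$, and call the maximum $A^*\ge0$. Apply Eq. C4 with $\theta=\theta_1=\min(\theta_0,\,c_1/(4BC_2))$ to the first $n$ letters, and with $\theta=0$ to the rest. Summing gives

$$G+2\theta_1A^*+\tfrac12c_1\Omega\le2\lambda^2D+C_1\ell\lambda^2A^* .$$

If $\ell\lambda^2\le\min(\theta_0^2,\,2\theta_1/C_1)$, the terms in $A^*$ can be dropped. Finally $G=\mathbb E|m_\ell|^2\le d$, so Eq. C1 gives $G^2\le C\,\mathbb E\,\omega(m_\ell)\le C\Omega$. This proves Eq. 4.

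## Appendix D

*A spectral criterion for Gaussian chemistry* – We prove Theorem 2(b–d). As before, we may assume identity covariance. The codon usage is $p=(1+\pi)/N_C$, where $\pi=\mathbb E\delta$.

Let $r_1\ge r_2\ge\dots$ be the min–max values of

$$\frac{\mathrm{Var}_p(Rf)}{\lambda^2\,\mathrm{Var}_{Rp}(f)}$$

over functions modulo constants, padded with zeros. They are continuous in $\pi$, since $Rp>0$. The numbers $\lambda\sqrt{r_k}$ are the nontrivial singular values of conditional expectation between $I$ and $J$.

Let $V_1\ge V_2\ge\dots$ be the eigenvalues of the covariance of $\mathbb E[X|I]$. Ky Fan's maximum principle gives $G\le\lambda^2\sum r_kV_k$. The mutual information between $X$ and $I$ is $D-\mathcal D(\pi)$. It is at least $-\frac12\sum\ln(1-V_k)$, because the entropy of $X-\mathbb E[X|I]$ is at most that of a Gaussian with the same covariance.

Put $\psi(r)=r-1-\ln r$ for $r\ge1$ and $\psi(r)=0$ otherwise, and let $\Psi(\pi)=\sum\psi(r_k)$. Then

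$$\text{(D1)}\qquad 2D-\frac G{\lambda^2}\ \ge\ 2\mathcal D(\pi)-\sum_k\big[\ln(1-V_k)+r_kV_k\big]\ \ge\ 2\mathcal D(\pi)-\Psi(\pi).$$

It follows that the transition is continuous if

$$\text{(D2)}\qquad \Psi(\pi)<2\mathcal D(\pi)\quad\text{for all }\pi\ne0 .$$

Indeed, Eq. D1 then gives $T_*=T_c$. For encoders with $F\le0$ and $T\uparrow T_c$, its left side tends to zero. By compactness $\pi\to0$, so $r_1\to1$. Eq. D1 now forces every $V_k\to0$, so $G\to0$ and $D\le G/2T\to0$. The same argument applies within a closed neighborhood of $\pi=0$.

**A matrix estimate.** Let $\Pi$ be the orthogonal projection onto the vectors of zero sum in $\mathbb R^q$. For such a vector $b$, put $M_b=\Pi\,\mathrm{diag}(b)\,\Pi$. Then

$$\operatorname{tr}M_b=0,\qquad \operatorname{tr}M_b^2=(1-2/q)\sum b_j^2 .$$

Among $q-1$ numbers with zero sum, the positive ones carry at most a fraction $(q-2)/(q-1)$ of the sum of squares. With $\vartheta=s^2/q$, the positive part of $M_b$ therefore satisfies, in Frobenius norm,

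$$\text{(D3)}\qquad \|(M_b)_+\|_F^2\le\vartheta\sum b_j^2 .$$

**One-letter codons.** Let $\zeta_k\ge-1$ be the eigenvalues of $M_\pi$ on the range of $\Pi$, in decreasing order. For $\langle f\rangle=0$ we have $Rf=\lambda f$ and

$$\mathrm{Var}_pf\le\|f\|^2+\langle\pi f^2\rangle,\qquad \mathrm{Var}_{Rp}f\ge\lambda\,\mathrm{Var}_pf+(1-\lambda)\|f\|^2 .$$

Hence $r_k\le(1+\zeta_k)/(1+\lambda\zeta_k)$. If no $\zeta_k$ is positive, as is always the case for $q=2$, then $\Psi=0$. For $\zeta>0$,

$$\frac d{d\zeta}\,\psi\Big(\frac{1+\zeta}{1+\lambda\zeta}\Big)=\frac{(1-\lambda)^2}{(1+\lambda\zeta)^2}\,\psi'(1+\zeta).$$

In the remaining case, therefore, $\Psi<(1-\lambda)^2\sum\psi(1+\zeta_k)$. To obtain Eq. D2 for $\beta\le2$, it suffices to prove for $q\ge3$ that

$$\text{(D4)}\qquad \sum_k\psi(1+\zeta_k)\le s^2\,\mathcal D(\pi).$$

Let $Y$ be obtained from $M_\pi$ by replacing each eigenvalue $\zeta$ by $\zeta_+/(1+\zeta_+)$. Put $b_j=Y_{jj}-\operatorname{tr}Y/q$. The left side of Eq. D4 equals

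$$\sum_j\pi_jb_j-\sum_{n\ge2}\frac{\operatorname{tr}Y^n}{n}.$$

The functions $(1+x)\ln(1+x)-x$ and $e^y-1-y$ are convex conjugates, so

$$\text{(D5)}\qquad \sum_j\pi_jb_j\le s^2\mathcal D(\pi)+\frac{\sum_j b_j^2}{2\vartheta}+\sum_{n\ge3}\frac{\sum_j(b_j)_+^n}{n!\,\vartheta^{n-1}} .$$

We compare the two series term by term. Since $Y$ is positive semidefinite,

$$\sum b_j^2=\operatorname{tr}(YM_b)\le\|Y\|_F\|(M_b)_+\|_F,$$

and Eq. D3 gives $\sum b_j^2\le\vartheta\operatorname{tr}Y^2$.

Next, $Y=\Pi Y\Pi$ and $\Pi_{jj}=\frac{q-1}q$. Hence $Y_{jj}\le\frac{q-1}q\operatorname{tr}Y$, which gives $b_j\le\frac{q-2}{q-1}Y_{jj}$. Jensen's inequality gives $\sum_jY_{jj}^n\le(\frac{q-1}q)^{n-1}\operatorname{tr}Y^n$. For $n\ge3$ it follows that

$$\frac{\sum_j(b_j)_+^n}{\vartheta^{n-1}}\le\Big(\frac{q-1}{q-2}\Big)^{n-2}\operatorname{tr}Y^n\le(n-1)!\,\operatorname{tr}Y^n .$$

Substitution into Eq. D5 proves Eq. D4. Together with part (a), this proves Theorem 2(b).

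**Nearly uniform usage.** At $\pi=0$, the value $r=1$ belongs to the sums of one-letter functions, and the other values are at most $\lambda^2<1$. To first order in $\pi$, the value 1 is shifted by the eigenvalues of the quadratic form $M(f)=\langle(\pi-R\pi)f^2\rangle$ on these mean-zero sums.

Let $\pi^{(k)}$ and $\pi^{(kl)}$ be the orthogonal components of $\pi$ that depend on exactly one and exactly two positions. Split $M$ into blocks according to position. Its diagonal blocks are $(1-\lambda)M_{\pi^{(k)}}$, and its $(k,l)$ block has Frobenius norm $(1-\lambda^2)\|\pi^{(kl)}\|$. Replacing the diagonal blocks by their positive parts cannot lower any eigenvalue. Eq. D3 therefore gives

$$\|M_+\|_F^2\le\beta\sum_k\|\pi^{(k)}\|^2+2(1-\lambda^2)^2\sum_{k<l}\|\pi^{(kl)}\|^2 .$$

Now $\Psi=\frac12\|M_+\|_F^2+o(\|\pi\|^2)$, while $2\mathcal D(\pi)=(1+o(1))\|\pi\|^2$. For $\beta<2$, Eq. D2 thus holds near $\pi=0$, which proves Theorem 2(c).

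**Accurate readers.** Fix $q$ and $\ell$, and let $\lambda\to1$. Then $\Psi\le N_C\,\psi(\lambda^{-2})\to0$, so we need only treat $\max|\pi|\le\frac12$.

The numbers $\lambda\sqrt{r_k}$ are the singular values, after the leading 1, of $W_{ij}=R_{ij}\sqrt{p_i/(Rp)_j}$. Every entry of $W-R$ is $O((1-\lambda)\|\pi\|)$. By Mirsky's inequality, the squared differences between the ordered singular values of $W$ and $R$ sum to at most $\|W-R\|_F^2$. Since $\psi(r)\le2(\sqrt r-1)_+^2$, we get

$$\Psi=O\big((1-\lambda)^2\|\pi\|^2\big).$$

This gives Eq. D2 and proves Theorem 2(d).

## Appendix E

*Long codons* – We prove Theorem 3. By Eq. C6, which holds for any alphabet, the mutual information between $X$ and $J$ is at most $\sum_k\mathbb E\,\mathcal D(R_1\delta_k)\le\eta D$. The Gaussian entropy bound of Appendix D, applied to $J$ after rescaling $X$, gives

$$G+\frac{G^2}{2d}\le2\eta D .$$

Hence $T_*\le\eta$, and the transition is continuous if $\eta=\lambda^2$.

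For the lower bound, fix a letter distribution $(1+\delta)/q$ with $a=\mathcal D(R_1\delta)>0$, and fix $0<\theta<\frac12$. Put

$$b=\mathcal D(\delta),\qquad L=\ell a,\qquad t=\sqrt{2(1-2\theta)L},\qquad\varepsilon=\Pr(\xi>t).$$

Draw the letters independently, from this distribution if $\xi>t$ and uniformly otherwise. Then $D=\varepsilon\ell b$.

Let $S$ be the event $\sum_k\ln(1+R_1\delta(J_k))\ge(1-\theta)L$, and let $L\to\infty$.

- Given $\xi\le t$, Markov's inequality bounds the probability of $S$ by $e^{-(1-\theta)L}=o(\varepsilon)$.
- Given $\xi>t$, the sum has mean $L$ and variance $O_q(L)$, because $\langle(1+y)\ln^2(1+y)\rangle=O_q(\mathcal D(y))$. So $S$ has probability $1-o(1)$.

It follows that

$$G\ge\frac{(\mathbb E[\xi1_S])^2}{\Pr(S)}\ge(1-o(1))\,t^2\varepsilon,$$

and therefore

$$\text{(E1)}\qquad T_*\ge(1-2\theta-o(1))\,\frac ab .$$

The error term depends only on $q$, $\theta$ and $L$. This proves part (a).

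For two letters, $\mathcal D(\delta)=\sum_{n\ge1}\|\delta\|^{2n}/(2n(2n-1))$, which gives the classical value $\eta=\lambda^2$.

Kimura's reader with rate ratio $\kappa\ge3/2$ has eigenvalue $\lambda$ on the purine–pyrimidine class, and eigenvalue $\lambda'=\lambda^{(\kappa+1)/2}$ within the classes. With probability $(1+\lambda)/2$ it keeps the class and reads the remaining bit with accuracy $2\lambda'/(1+\lambda)$. Otherwise it changes the class and randomizes that bit.

Split $\mathcal D$ into a class part and a conditional part. By the binary case, the first contracts by a factor at most $\lambda^2$. By the binary case and convexity, the second contracts by a factor at most

$$\frac{2\lambda'^2}{1+\lambda}\le\frac{2\lambda^{5/2}}{1+\lambda}\le\lambda^2 .$$

This proves part (b).

For part (c), take $u$ from Appendix A. The analytic function

$$\chi(y)=\mathcal D(yu)/y^2=\tfrac12-\tfrac16sy+O(y^2)$$

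decreases strictly on some interval $[0,y_0]$. For $\delta=y_0u$,

$$\frac ab=\lambda^2\,\frac{\chi(\lambda y_0)}{\chi(y_0)}>\lambda^2 .$$

When $\lambda\le\frac12$, the last quotient is at least $\chi(y_0/2)/\chi(y_0)>1$. Also $L\ge b\,\ell\lambda^2$. Taking $\theta$ small and then $\ell\lambda^2$ large in Eq. E1 gives $T_*>\lambda^2$.
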